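\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\title{Shared Information Without Common Knowledge\\ in Mechanism Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study exact full implementation in finite private-values environments, with no transfers and with lotteries only off the equilibrium path. Suppose any two possible profiles of types and signals are distinguished by at least three agents, and no nontrivial event is common knowledge. We show that a social choice function that avoids best and worst outcomes then faces no incentive constraint, and needs Bayesian monotonicity only along symmetries of the information structure. With at least four agents, of whom at least two are privately informed, we also construct a single structure of correlated signals that fully implements every social choice function meeting two conditions: no type always receives a worst outcome, and no selected outcome is best for all types of all agents. If no two types have the same preferences over lotteries, the mechanism for these signals can be finite, with a unique equilibrium. For the Borda, plurality and Condorcet-consistent rules on the unrestricted strict domain with at least nine voters, it is enough that each voter knows her two neighbors on a circle.
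\end{abstract}

\section{Introduction}

What a planner can implement depends on what agents know about one another, and the two standard cases are both restrictive. If each agent knows only her own type, a social choice function (SCF) must be incentive-compatible and Bayesian monotonic (Jackson, 1991). If each agent knows everything, it must be Maskin monotonic (Maskin, 1999). Yan (2025) shows that noisy signals about other agents can remove undesired equilibria, although his full-support signals cannot relax incentive compatibility. He closes by suggesting that signals without full support might do both. How much can such information achieve, and which information achieves it? Our main finding is that both obstacles nearly vanish when information is \emph{shared} among several agents but is \emph{not common knowledge}. Throughout, values are private, all sets of types and outcomes are finite, and implementation is exact. The planner has no transfers but may use lotteries off the equilibrium path.

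Take a committee of nine that wants to use the Borda rule to choose among three alternatives. If members know only their own rankings, then under some priors they will manipulate the vote. If they know all the rankings, every mechanism that can deliver the Borda winner also has an equilibrium that does not. Now seat the members at a round table and let each know the rankings of her two neighbors. A lone liar is contradicted by two people, so truth-telling is an equilibrium. A coordinated lie must have each member disguise her ranking in a fixed way, since her two neighbors have no other acquaintance in common. If some ranking is then never reported, a member across the table can profitably bet against it. If all rankings are still reported, the lie merely permutes them, and a member can be offered a trade that appeals to her true ranking but not to her reported one. The Borda rule becomes fully implementable under every full-support prior.

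Section 4 proves this for a large class of voting rules, and Section 5 gives the general results. Call information \emph{shared} if any two possible profiles of types and signals are distinguished by at least three agents, and \emph{connected} if no nontrivial event is common knowledge. Theorem 2 shows that, under shared and connected information, an SCF that avoids best and worst outcomes can fail to be implementable only because of a \emph{symmetry} of the information structure. Among connected deterministic signals, those that implement all such SCFs, for all utilities and priors, are exactly the ones that are shared and have no nontrivial symmetry.

Theorem 3 allows best and worst outcomes and asks what can be implemented under any signals whatsoever. It assumes at least four agents, at least two of them privately informed, and it considers SCFs that do not always give some type a worst outcome. Such an SCF, if nonconstant, is implementable under some signals if and only if it never selects an outcome that is best for every type of every agent. One structure of correlated signals serves for all of these SCFs at once. They include every unanimous voting rule on the unrestricted strict domain.

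One might suspect that results this permissive rest on integer games, which remove equilibria by leaving agents without best responses (Jackson, 1992). They do not, provided that no two payoff types have the same preferences over lotteries and that different signals lead to different beliefs. Theorem 1 then supplies a finite mechanism with exactly one equilibrium, pure or mixed. Agents play many simultaneous copies of a reporting game. If inconsistent reports are frequent, an alarm spreads to every type and switches on small lotteries that elicit the truth. If they are rare, most copies are already truthful and do the eliciting themselves. In both cases the elicited reports unravel the remaining lies. The alarm then switches off, so no lottery is ever used in equilibrium.

\paragraph{Related Literature} The question comes from Yan (2025), whose sufficient condition assigns each surviving undesired equilibrium to a different agent with a dominant strategy. We need neither dominant strategies nor incentive compatibility under the original prior. Shared information strengthens the nonexclusive information of Postlewaite and Schmeidler (1986). It is well understood that such information relaxes incentive constraints, but a monotonicity condition remains in their analysis, as it does in Palfrey and Srivastava (1989), Jackson (1991) and Serrano and Vohra (2010). Monotonicity has been avoided by settling for approximate implementation (Abreu and Matsushima, 1992a,b; Serrano and Vohra, 2005), and by using side payments to bet against deceptions (Matsushima, 1993). Our bets are a version of Matsushima's that needs no money. Chen, Kunimoto, Sun and Xiong (2022) implement Maskin monotonic SCFs exactly by finite mechanisms, under complete information and with transfers. The closest recent work is Banerjee and Chen (2022, revised version), who study hard evidence with transfers. Their extension to nonexclusive information also propagates alarms through agents' beliefs, in an infinite mechanism. Our finite mechanism builds on the augmented revelation mechanisms of Mookherjee and Reichelstein (1990), and on the elicitation lotteries and first-deviator argument of Abreu and Matsushima. The signals in Theorem 3 adapt the secret sharing of Shamir (1979); Kr\"ahmer (2020) and Zhu (2023) use related disclosure schemes for partial implementation. Bloch and Olckers (2022) study ranking mechanisms in which agents know their neighbors. Finally, Chung and Ely (2003) and Oury and Tercieux (2012) derive monotonicity from the requirement that one mechanism work at a benchmark and at nearby information structures. Our mechanisms are tailored to the given signals.

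\section{Model}

There are agents $I=\{1,\dots,n\}$, a finite set of outcomes $A$, and finite sets of \emph{payoff types} $\Theta_i$. The state $\theta\in\Theta=\prod_i\Theta_i$ has a full-support common prior $\mu$. Agent $i$ maximizes the expectation of a nonconstant utility function $u_i(\cdot,\theta_i)$, normalized to have minimum $0$ and maximum $1$ on $A$. Fix a worst outcome $w(\theta_i)$ for each payoff type, and let $\bar a$ be the uniform lottery on $A$. An SCF is a map $F:\Theta\to A$. We say that \emph{preferences are distinct} if the vectors $u_i(\cdot,\theta_i)$ are different for different pairs $(i,\theta_i)$. This holds generically when $|A|\geq3$, and we assume it only where stated.

A \emph{signal structure} is a map $\sigma:\Theta\to\Delta(\zeta_1\times\dots\times\zeta_n)$ with each $\zeta_i$ finite. It is \emph{deterministic} if each $\sigma(\theta)$ is a point mass. The \emph{type} $t_i$ of agent $i$ consists of her payoff type and her private signal in $\zeta_i$. Let $p$ be the distribution of the profile $t$, let $\Omega$ be its support, and let $T_i$ be the set of types of agent $i$ that occur in $\Omega$. Type $t_i$ considers possible the profiles in $\Omega(t_i)=\{\omega\in\Omega:\omega_i=t_i\}$. We write $F(t)$, $u_i(\cdot,t_i)$ and $w(t_i)$ for the values at the underlying payoff types.

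\begin{defn}
A signal structure is \textbf{shared} if any two profiles in $\Omega$ differ in at least three coordinates. It is \textbf{connected} if no nonempty proper subset $E\subset\Omega$ satisfies $\Omega(t_i)\subseteq E$ for all $t\in E$ and all $i$. It is \textbf{nonredundant} if different types of the same agent have different posteriors on $\Theta$.
\end{defn}

Deterministic signals are always nonredundant. With at least three agents and two states, complete information is shared but not connected, and the absence of signals is connected but not shared.

A mechanism $\Gamma=\langle M,h\rangle$ has countable message sets $M_i$ and an outcome function $h:M\to\Delta(A)$. An \emph{equilibrium} is a Bayesian Nash equilibrium in strategies $s_i:T_i\to\Delta(M_i)$. It \emph{yields} $F$ if the outcome is $F(t)$ with probability one at every $t\in\Omega$.

\begin{defn}
$F$ is \textbf{partially implementable} if some mechanism has an equilibrium that yields $F$. It is \textbf{fully implementable} if some mechanism has an equilibrium and all of its equilibria yield $F$. It is \textbf{uniquely implementable} if some finite mechanism has exactly one equilibrium, and that equilibrium is strict and yields $F$.
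\end{defn}

The planner knows the prior, the utility functions and the signal structure, but observes no realization. There are three differences from Yan (2025). Signals may lack full support, be correlated and depend on the whole state. Mechanisms may use lotteries. And we analyze one game in which strategies depend on the signals, where he examines each signal realization separately.

\section{Partial implementation and the direct mechanism}

Let $V(t_i)=\mathbb E[u_i(F(t),t_i)\mid t_i]$. Call $F$ \emph{punishable} if $V(t_i)>0$ for every type, so that no type is certain to receive a worst outcome. We begin with a standard observation.

\begin{prop}
If the signal structure is shared and $F$ is punishable, then $F$ is partially implementable by a direct mechanism in which truth-telling is strict.
\end{prop}

Indeed, a unilateral lie produces a profile outside $\Omega$ that is one coordinate away from exactly one profile in $\Omega$. The planner therefore identifies the liar and her true type, and selects her worst outcome. What remains is the possibility that agents lie together.

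\begin{defn}
A \textbf{deception} is a profile $\alpha$ of maps $\alpha_i:T_i\to T_i$. It is \textbf{compatible} if $\alpha(\Omega)\subseteq\Omega$. A compatible deception is \textbf{undermined} if there are a type $t_i$, with $t_i'=\alpha_i(t_i)$, and a map $y:\Omega(t_i')\to\Delta(A)$ such that
\begin{align}
\sum_{\omega\in\Omega(t_i')}p(\omega)\big[u_i(y(\omega),t_i')-u_i(F(\omega),t_i')\big]&\leq0,\label{eq:safe}\\
\sum_{\omega\in\Omega(t_i)}p(\omega)\big[u_i(y(\alpha(\omega)),t_i)-u_i(F(\alpha(\omega)),t_i)\big]&>0.\label{eq:gain}
\end{align}
\end{defn}

The alternate rule $y$ does not tempt the type that agent $i$ claims to be, but it does tempt her under the deception. The next lemma is the classical Bayesian monotonicity characterization in the form that our setting requires.

\begin{lemma}\label{lem:bm}
Under any signal structure, if $F$ is fully implementable, then every compatible deception $\alpha$ with $F\circ\alpha\neq F$ on $\Omega$ is undermined. The converse holds if the signal structure is shared and $F$ is punishable.
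\end{lemma}

The converse uses an integer game. Our first theorem does without one.

\begin{theorem}\label{thm:finite}
Suppose the signal structure is shared, connected and nonredundant, preferences are distinct, and $F$ is punishable. If every compatible deception other than the identity is undermined, then $F$ is uniquely implementable.
\end{theorem}

Both proofs are in the appendix. We will apply these results through two simple ways of undermining a deception.

\begin{lemma}\label{lem:tools}
Let $\alpha$ be compatible, $t\in\Omega$ and $t'=\alpha(t)$. Then $\alpha$ is undermined if either of the following holds for some agent $i$.
\begin{enumerate}
\item[(a)] (A bet.) $u_i(F(t'),t_i)<1$, and $u_i(F(t''),t_i')>0$ for some $t''\in\Omega(t_i')\setminus\alpha(\Omega)$.
\item[(b)] (A reversal.) Some lottery $\ell$ satisfies $u_i(\ell,t_i')\leq u_i(F(t'),t_i')$ and $u_i(\ell,t_i)>u_i(F(t'),t_i)$.
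\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $y$ agree with $F$ except at two profiles. Set $y(t'')=w(t_i')$, and let $y(t')$ be a best outcome of $t_i$ with probability $\eta>0$ and $F(t')$ otherwise. Then \eqref{eq:safe} holds for small $\eta$, and \eqref{eq:gain} holds because $t''$ is never reported. For (b), let $y$ agree with $F$ except that $y(t')=\ell$.
\end{proof}

\section{An illustrative example}

In this section $|A|\geq3$, and each voter has exactly one payoff type for each strict ranking of $A$, with an arbitrary utility representation. We first confirm that both standard cases fail.

\begin{prop}
Let $F$ be the Borda rule with $n\geq9$ voters and any tie-breaking. Without signals, $F$ is not partially implementable under some full-support prior. Under complete information, $F$ is not fully implementable.
\end{prop}

\begin{proof}
An onto, nondictatorial rule on this domain can be manipulated at some state (Gibbard, 1973; Satterthwaite, 1975). A prior that is sufficiently concentrated on that state violates incentive compatibility.

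For the second claim, choose an integer $k$ with $n/2<k<2n/3$. At $\theta'$, let $k$ voters have a common ranking with $a$ first and $b$ last, and let the rest have the reverse ranking. Then $F(\theta')=a$. Obtain $\theta$ by moving $b$ to second place for the $k$ voters. Now $b$ leads $a$ by $(n-k)(|A|-1)-k>0$ points, so $F(\theta)\neq a$. Consider the deception that reports $\theta'$ at $\theta$ and is otherwise truthful. At every state, each voter either keeps her payoff type or receives her best outcome. Since she knows the state, she cannot undermine the deception, and Lemma \ref{lem:bm} applies.
\end{proof}

Now place the voters on a circle, and let voter $i$ observe $\theta_{i-1}$ and $\theta_{i+1}$.

\begin{prop}\label{prop:ring}
Let $n\geq5$. Suppose that
\begin{enumerate}
\item[(i)] no voter can exclude an outcome: $F(\theta_i,\cdot)$ is onto $A$ for all $i$ and $\theta_i$;
\item[(ii)] no four voters can fix the outcome: $F(\theta_S,\cdot)$ is nonconstant for all $\theta_S$ with $|S|=4$.
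\end{enumerate}
Then $F$ is fully implementable on the circle under every full-support prior. If preferences are distinct, it is uniquely implementable.
\end{prop}

\begin{proof}
The signals are deterministic, so we identify $\Omega$ with $\Theta$. Each coordinate is known to three voters and unknown to some voter, so the signals are shared and connected. Condition (ii) and strict rankings make $F$ punishable. By Lemma \ref{lem:bm} and Theorem \ref{thm:finite}, it suffices to undermine each compatible deception $\alpha$ other than the identity.

The $j$th coordinate of $\alpha(\theta)$ is part of the reports of both $j-1$ and $j+1$. It is therefore a function of $(\theta_{j-2},\theta_{j-1},\theta_j)$ and also a function of $(\theta_j,\theta_{j+1},\theta_{j+2})$. Since $n\geq5$, it equals $\phi_j(\theta_j)$ for some map $\phi_j:\Theta_j\to\Theta_j$.

Suppose some $\phi_j$ omits a value $\theta_j''$. At least two voters do not know $\theta_j$. Take a state $\theta$ at which two of them have different best outcomes. One of the two, say $i$, has $u_i(F(\alpha(\theta)),\theta_i)<1$. Fix coordinates $i-1,i,i+1$ as in $\alpha(\theta)$, and fix coordinate $j$ at $\theta_j''$. By (ii), some completion $\theta''$ has $u_i(F(\theta''),\phi_i(\theta_i))>0$. As $\theta''\notin\alpha(\Theta)$, Lemma \ref{lem:tools}(a) applies.

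Otherwise every $\phi_j$ is a permutation, and $\theta_i'=\phi_i(\theta_i)\neq\theta_i$ for some $i$ and $\theta_i$. Choose $a$ and $b$ such that $\theta_i'$ prefers $a$ and $\theta_i$ prefers $b$. By (i), some $\theta_{-i}'$ has $F(\theta')=a$, and $\theta'=\alpha(\theta_i,\theta_{-i})$ for some $\theta_{-i}$. Lemma \ref{lem:tools}(b) applies with $\ell=b$.
\end{proof}

When $n\geq9$, both conditions hold for every rule that elects an alternative ranked first by a strict majority. This covers plurality, instant runoff and all Condorcet-consistent rules. They also hold for the Borda rule: up to four ballots can be canceled by their reverses, and the remaining voters can then elect any alternative.

\section{A characterization}

In the example, bets eliminated every deception except those that permute the possible profiles. This is a general consequence of connectedness.

\begin{defn}
A \textbf{symmetry} is a deception with $\alpha(\Omega)=\Omega$. An SCF is \textbf{interior} if $u_i(F(\theta),\theta_i)>0$ and $u_i(F(\theta),\theta_i')<1$ for all $\theta$, $i$ and $\theta_i'$.
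\end{defn}

By finiteness, a symmetry permutes $\Omega$ and each $T_i$, and maps $\Omega(t_i)$ bijectively onto $\Omega(\alpha_i(t_i))$. Symmetries depend only on $\Omega$, and not on utilities, probabilities or the SCF. Interiority holds, for example, if the SCF gives each agent some but not all of a stock of desirable goods.

\begin{theorem}\label{thm:sym}
Suppose the signal structure is shared and connected, and $F$ is interior. Then $F$ is fully implementable if and only if every symmetry $\alpha$ with $F\circ\alpha\neq F$ on $\Omega$ is undermined. If, in addition, preferences are distinct and the signal structure is nonredundant, then $F$ is fully implementable if and only if it is uniquely implementable.
\end{theorem}

When nothing is common knowledge, a deception that never reports some profile leaves someone able to bet against it. Under complete information there is nothing to bet on, and all the work falls on reversals. That is why Maskin monotonicity is needed there. The theorem also identifies which information works for every interior SCF.

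\begin{cor}\label{cor:univ}
Fix $\Theta$ and connected deterministic signals. The following are equivalent.
\begin{enumerate}
\item[(i)] For all outcome sets, utilities and full-support priors, every interior SCF is fully implementable.
\item[(ii)] The signals are shared and their only symmetry is the identity.
\end{enumerate}
\end{cor}

Signals without symmetries exist, and random ones can be arbitrarily close to complete information.

\begin{prop}\label{prop:path}
Let $|\Theta|\geq3$. If $n\geq4$, there are shared, connected, deterministic signals whose only symmetry is the identity. If $n\geq6$, then for every $\varepsilon\in(0,1)$ there is a shared, connected, nonredundant signal structure whose only symmetry is the identity and under which, in each state, all agents learn the state with probability $1-\varepsilon$.
\end{prop}

With six or more agents, then, an arbitrarily small chance of doubt can make every interior SCF fully implementable, whether or not it is Maskin monotonic.

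Our last result drops interiority and ranges over all signal structures. Say that $F$ \emph{condemns} a payoff type $\theta_i$ if $u_i(F(\theta_i,\theta_{-i}),\theta_i)=0$ for every $\theta_{-i}$.

\begin{theorem}\label{thm:all}
Suppose $n\geq4$ and at least two agents have more than one payoff type. For every $\varepsilon>0$ there is a signal structure $\sigma^*$, depending only on $\Theta$, $\mu$ and $\varepsilon$, with the following properties. Each type's posterior on $\Theta_{-i}$ has full support and is within $\varepsilon$ of $\mu(\cdot\mid\theta_i)$. For all outcome sets and utilities, and every nonconstant SCF $F$ that condemns no payoff type, the following are equivalent.
\begin{enumerate}
\item[(i)] $F$ is fully implementable under some signal structure.
\item[(ii)] No outcome in $F(\Theta)$ is best for every payoff type of every agent.
\item[(iii)] $F$ is fully implementable under $\sigma^*$.
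\end{enumerate}
If preferences are distinct, these are also equivalent to unique implementability under $\sigma^*$.
\end{theorem}

Condition (ii) always holds in the economic environments of Jackson (1991) and Yan (2025). In the voting model of Section 4, every rule that respects unanimity satisfies (ii) and condemns no type, so four voters suffice for all such rules.

To construct $\sigma^*$, we encode the state as a point of a finite plane and show each agent one line through that point. One line says almost nothing about the other agents' payoff types, while any two lines determine the point. The only compatible deceptions are constant maps, dilations and translations, and deleting three points from the plane removes the last two kinds. The joint distribution of these signals does not have full support, which is why they can relax incentive compatibility.

\section{Conclusion}

Information about other agents serves a planner in two ways. Sharing it removes the incentive to lie alone. Keeping it short of common knowledge removes, for interior SCFs, every joint lie other than a symmetry. Suitable correlated signals extend the conclusion to all SCFs that condemn no type and select no universally best outcome.

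The finite mechanisms also tolerate small errors. Equilibria of a finite game are upper hemicontinuous, so a unique equilibrium that is strict remains unique when $p$ is slightly perturbed within $\Delta(\prod_iT_i)$. If the voters of Section 4 have distinct preferences and misread their neighbors with small enough probability, they still report what they see, and the rule is implemented whenever nobody errs.

Our mechanisms depend on the prior and on cardinal utilities, and they use many copies of the reporting game. Theorem \ref{thm:all} leaves open the case of three agents and the case of SCFs that condemn some type.

\appendix
\section{Appendix: Omitted proofs}

\textbf{An augmented direct mechanism.} Suppose the signal structure is shared and $F$ is punishable. We define a finite mechanism $G=\langle X,g\rangle$ for use in the next two proofs.

For each compatible deception $\alpha$ that is undermined, fix a type $t_i$ and a map $y$ that undermine it, and let $t_i'=\alpha_i(t_i)$. Since $V(t_i')>0$, mixing $y$ with a small probability of $w(t_i')$ makes \eqref{eq:safe} strict and preserves \eqref{eq:gain}. Call the resulting pair $(t_i',y)$ an \emph{objection} of agent $i$. Let $X_i$ consist of $T_i$ and the objections of $i$. For an objection $x_i=(t_i',y)$, write $w(x_i)=w(t_i')$.

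If $x\in\Omega$, let $g(x)=F(x)$. Suppose $x$ differs from some $\omega\in\Omega$ in exactly one coordinate $i$. Because the signal structure is shared, $x\notin\Omega$ and the pair $(\omega,i)$ is unique. Let $g(x)=y(\omega)$ if $x_i$ is an objection of the form $(\omega_i,y)$, and let $g(x)=w(\omega_i)$ otherwise. At all remaining profiles let $g(x)=\bar a$. This mechanism has three properties.

\begin{enumerate}
\item[(G1)] Truth-telling is a strict equilibrium. A deviation gives either $0$ or the payoff of an objection that satisfies \eqref{eq:safe} strictly.
\item[(G2)] If a mixed profile sends messages in $\Omega$ with probability one, it is a compatible deception. Otherwise two messages of one type would give two profiles in $\Omega$ that differ in a single coordinate.
\item[(G3)] If a compatible deception is undermined, some type gains strictly by deviating from it to an objection, by \eqref{eq:gain}.
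\end{enumerate}

\noindent\textbf{Proof of Lemma \ref{lem:bm}.}
\begin{proof}
Let $s$ be an equilibrium of a mechanism that fully implements $F$, and let $\alpha$ be compatible and not undermined. For any type $t_i$ and message $m_i$, the map $y(\omega)=h(m_i,s_{-i}(\omega_{-i}))$ satisfies \eqref{eq:safe}, so it violates \eqref{eq:gain}. Thus $m_i$ is not a profitable deviation from $s\circ\alpha$. Hence $s\circ\alpha$ is an equilibrium, and $F\circ\alpha=F$ on $\Omega$.

For the converse, let agent $i$ send $(x_i,k_i,a_i)\in X_i\times\{1,2,\dots\}\times A$. The outcome is $F(x)$ if $x\in\Omega$, and otherwise it is
\[(1-\eta)g(x)+\frac{\eta}{n}\sum_{j}\Big[\Big(1-\frac1{k_j}\Big)a_j+\frac1{k_j}\bar a\Big].\]
Payoffs are within $\eta$ of those of $G$. Choose $\eta>0$ small enough to preserve the finitely many strict inequalities in (G1) and (G3). Then truthful reports form an equilibrium. In any equilibrium, $x\in\Omega$ with probability one. Otherwise some type could improve on a message she uses by naming a best outcome and a larger integer. By (G2) and (G3), the reports follow a compatible deception that is not undermined, so the equilibrium yields $F$.
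\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:finite}.}
\begin{proof}
\emph{Elicitation lotteries.} Let $e(\theta_i)\in\mathbb R^A$ be the vector $u_i(\cdot,\theta_i)$ minus its mean, scaled to Euclidean length one. Define lotteries
\[d^{\pm}(\theta_i)=\bar a\pm e(\theta_i)/|A|,\]
and extend the notation to types. Since preferences are distinct, the vectors $e(\theta_i)$ are all different. By the Cauchy--Schwarz inequality, payoff type $\theta_i$ ranks its own $d^+$ strictly above every other $d^+$, and its own $d^-$ strictly below every other $d^-$. These comparisons include the payoff types of other agents.

Let $\beta(t_i)\in\Delta(\Theta)$ be the posterior of $t_i$. For $z\in\prod_jT_j$, let $\mathbf 1_z\in\Delta(\Theta)$ be the point mass on the payoff types in $z$. Let $S_i(z)$ give a best outcome of $z_i$ with probability $1-\frac12\|\beta(z_i)-\mathbf 1_z\|^2$, and $w(z_i)$ otherwise. If all payoff types in $z$ are reported truthfully, type $t_i$ loses $\frac12\|\beta(z_i)-\beta(t_i)\|^2$ in expectation by reporting $z_i$ instead of $t_i$. By nonredundancy this loss is positive when $z_i\neq t_i$.

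\medskip\emph{Constants.} Let $\kappa\in(0,1]$ be a lower bound on all the strict utility differences just described and on all the $V(t_i)$. Let $\pi=\min_{t\in\Omega}p(t)$ and $L=1+\sum_i|T_i|$. By (G1), there is $\gamma\in(0,1)$ such that every deviation from truth-telling in $G$ loses at least $3\gamma$. Utility differences lie in $[-1,1]$. So if a type assigns probability $\rho$ to some other agent sending an untruthful message in $G$, then
\begin{equation}\label{eq:margin}
\text{her truthful message beats every other message by at least }3\gamma-2\rho.
\end{equation}

For a mixed profile $\xi$ of $G$, let $\lambda(\xi)=\Pr(x\neq t)$ and $\nu(\xi)=\Pr(x\notin\Omega)$. Let $r(\xi)$ be the sum, over all types, of the interim gain from switching to a best response. These functions are continuous and nonnegative. By (G2), (G3) and the hypothesis of the theorem, $r(\xi)+\nu(\xi)=0$ implies $\lambda(\xi)=0$. Hence $r+\nu$ is bounded away from zero on the compact set where $\lambda\geq\gamma\pi/3$. There is therefore $H\geq1$ such that
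\begin{equation}\label{eq:compact}
\lambda(\xi)\leq\gamma\pi/3+H\big(r(\xi)+\nu(\xi)\big)\quad\text{for all }\xi.
\end{equation}
Put $\delta=\gamma\pi/(3H)$. Below, $\epsilon>0$ is sufficiently small in terms of $n$, $|A|$ and these constants only. After fixing $\epsilon$, choose an integer $K$ with
\begin{equation}\label{eq:K}
2/K<\gamma\kappa\,\epsilon^{2L+5}/n.
\end{equation}

\emph{The mechanism.} Agent $i$ simultaneously sends:
\begin{itemize}
\item a message $x_i^k\in X_i$ for each \emph{round} $k=1,\dots,K$;
\item a \emph{reference report} $z_i\in T_i$;
\item a \emph{flag} $f_i^l\in A\cup\{\varnothing\}$ for each $l=1,\dots,L$, which is \emph{raised} if $f_i^l\neq\varnothing$.
\end{itemize}
Let $\bar g=\frac1K\sum_kg(x^k)$, and let $\tau^1$ be the fraction of rounds with $x^k\notin\Omega$. For $2\leq l\leq L+1$, let $\tau^l=1$ if some agent raises flag $l-1$, and $\tau^l=0$ otherwise. In the first round $k$ with $x^k\neq z$, let $J$ be the set of agents with $x_j^k\neq z_j$. If there is no such round, let $J$ be empty.

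The outcome is a mixture of the following components. There is one copy of $D$, and one copy of each other component for each agent $i$ and, where applicable, each $l\leq L$.
\begin{center}
\begin{tabular}{lll}
\toprule
Name & Probability & Lottery\\
\midrule
$R_i^l$ & $\epsilon^{2l-1}$ & $\tau^lf_i^l+(1-\tau^l)\bar g$, with $\varnothing$ read as $\bar a$\\[2pt]
$C_i^l$ & $\epsilon^{2l}$ & $\frac1K\sum_kw(x_i^k)$ if $i$ raises flag $l$; otherwise $\bar g$\\[2pt]
$P_i$ & $\epsilon^{2L+1}$ & $d^+(z_i)$ if $\tau^{L+1}=1$; otherwise $\bar g$\\[2pt]
$B_i$ & $\epsilon^{2L+2}$ & $S_i(z)$ if $i$ raises flag $L$; otherwise $\bar g$\\[2pt]
$Z_i$ & $\epsilon^{2L+3}$ & $\frac1K\sum_kg(z_i,x_{-i}^k)$\\[2pt]
$Q_i$ & $\epsilon^{2L+4}$ & $g(z)$ if $x_i^k=z_i$ for all $k$; otherwise $w(z_i)$\\[2pt]
$D$ & $\epsilon^{2L+5}$ & $g(z)$ if $J$ is empty; otherwise $\frac1{|J|}\sum_{j\in J}d^-(z_j)$\\
\bottomrule
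\end{tabular}
\end{center}
The components with exponent at least $m$ have total probability at most $2n\epsilon^m$. In particular, all of them together have probability $W\leq2n\epsilon$. With the remaining probability $1-W$, the outcome is $\bar g$.

Let $s^*$ be the profile in which every report is truthful and no flag is raised. It yields $F$. The game is finite and so has an equilibrium. Let $s$ be any equilibrium. We show that $s=s^*$.

\medskip\emph{Step 1: two cases.} Let $\xi^k$ be the marginal of $s$ on round $k$, which is a mixed profile of $G$. Each type could play a best response in $G$ in every round, losing at most $W$ in the listed components. Hence $(1-W)\frac1K\sum_kr(\xi^k)\leq LW$. For small $\epsilon$, averaging \eqref{eq:compact} over rounds gives
\[\frac1K\sum_k\lambda(\xi^k)\leq\frac{2\gamma\pi}{3}+H\,\mathbb E[\tau^1].\]
So at least one of the following holds:
\[\text{(A)}\quad\mathbb E[\tau^1]\geq\delta,\qquad\qquad\text{(B)}\quad\frac1K\sum_k\lambda(\xi^k)\leq\gamma\pi.\]

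\emph{Step 2: in case (A), every type raises flag $L$ surely.} We first claim that an optimal message raises flag $l$ whenever its sender's expectation of $\tau^l$, given that message, is at least $\pi\delta/2$. Replacing $f_i^l=\varnothing$ by a best outcome leaves $\tau^l$ unchanged. Since $u_i(\bar a,t_i)\leq1-1/|A|$, it gains at least $\epsilon^{2l-1}\pi\delta/(2|A|)$ in $R_i^l$. All other affected components have exponent at least $2l$, which proves the claim.

In case (A), agent 1's expectation of $\tau^1$, given her type and message, is at least $\delta/2$ with probability at least $\delta/2$. So some type of agent 1 raises flag 1 with probability at least $\delta/2$. Call two types \emph{adjacent} if they occur together in a profile of $\Omega$. Each then assigns probability at least $\pi$ to the other. By the claim, an adjacent type of agent 2 raises flag 2 surely. Likewise, if a type raises flag $l<L$ surely, then she and all adjacent types raise flag $l+1$ surely. The adjacency graph has $L-1$ vertices, and it is connected because the signal structure is. Thus every type raises flag $L$ surely.

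\medskip\emph{Step 3: reference reports are truthful.} Suppose type $t_i$ uses a message with $z_i\neq t_i$, and replace $z_i$ by $t_i$. This can affect only $P_i$, the $B_j$, $Z_i$, the $Q_j$ and $D$. In case (B), her probability that another agent is untruthful is at most $\gamma$ on average over rounds. By \eqref{eq:margin} she then gains at least $\gamma\epsilon^{2L+3}$ in $Z_i$, which exceeds any loss in the $Q_j$ and $D$.

Suppose first that $z_i$ has the wrong payoff type. In each realization with $\tau^{L+1}=1$, she gains at least $\kappa\epsilon^{2L+1}$ in $P_i$ and loses at most $n\epsilon^{2L+2}$ in the $B_j$. In each realization with $\tau^{L+1}=0$, none of these components changes. Their net effect is therefore nonnegative, and the replacement is profitable in case (B). In case (A), $\tau^{L+1}=1$ surely, so the gain in $P_i$ exceeds all losses. Hence all reference reports have the true payoff type.

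Now suppose $z_i$ has the true payoff type. The replacement does not affect $P_i$, or $B_j$ for $j\neq i$. In $B_i$ it gains at least $\kappa\epsilon^{2L+2}$ if she raises flag $L$, and has no effect otherwise. In case (A) this gain exceeds all losses. In case (B) the gain in $Z_i$ suffices. Hence $z=t$ with probability one.

\medskip\emph{Step 4: all rounds are truthful.} Otherwise let $k$ be the first round in which someone is untruthful with positive probability. Take a type $t_i$ that uses a message with $x_i^k\neq t_i$, and replace $x_i^k$ by $t_i$. Let $\rho$ be her probability that another agent is untruthful in round $k$.

Her utility from each lottery with exponent at most $2L+3$ changes by at most $2/K$. By \eqref{eq:margin}, her gain from these components and the residual $\bar g$ together is at least
\begin{equation}\label{eq:round}
\frac{(1-W)(3\gamma-2\rho)-2W}{K}.
\end{equation}
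This is always at least $-2/K$, and it is positive if $\rho\leq\gamma$. The only other components that can change are $Q_i$ and $D$.

If the new message is truthful in all rounds, she gains at least $\kappa\epsilon^{2L+4}$ in $Q_i$. By \eqref{eq:K}, this exceeds $\epsilon^{2L+5}+2/K$, so the replacement is profitable.

If the new message is untruthful in a later round, then $Q_i$ is unchanged and $J$ is nonempty both before and after the replacement. Before it, $J$ is the set of agents who are untruthful in round $k$. When $J=\{i\}$, she starts from $d^-(t_i)$, her least preferred $d^-$, and cannot lose in $D$. When $J$ contains another agent, it becomes $J\setminus\{i\}$, and her utility from $D$ rises by
\[\frac1{|J|}\bigg(\frac1{|J|-1}\sum_{j\in J\setminus\{i\}}u_i(d^-(t_j),t_i)-u_i(d^-(t_i),t_i)\bigg)\geq\frac\kappa n.\]
Her expected gain in $D$ is thus at least $\rho\kappa\epsilon^{2L+5}/n$. If $\rho>\gamma$, this exceeds $2/K$ by \eqref{eq:K}. If $\rho\leq\gamma$, then \eqref{eq:round} is positive. The replacement is profitable either way, a contradiction.

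\medskip\emph{Step 5: no flag is raised.} By Step 4, $\bar g=F(t)$ and $\tau^1=0$ with probability one. Suppose $\tau^l=0$ with probability one. Lowering a raised flag $l$ leaves $R_i^l$ unchanged and gains $\epsilon^{2l}V(t_i)$ in $C_i^l$. All other affected components have exponent at least $2l+1$. So nobody raises flag $l$, and $\tau^{l+1}=0$. By induction, $s=s^*$.

Finally, the replacements above apply to any best response to $s^*_{-i}$. Use Step 3 as in case (B), Step 4 with the sender's first untruthful round, and Step 5 with her lowest raised flag. They show that $s_i^*(t_i)$ is the only best response, so $s^*$ is strict.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:sym}.}
\begin{proof}
An interior SCF is punishable. Let $\alpha$ be compatible but not a symmetry. Then $\alpha(\Omega)$ is a nonempty proper subset of $\Omega$. By connectedness, there are $t'\in\alpha(\Omega)$, an agent $i$ and $t''\in\Omega(t_i')\setminus\alpha(\Omega)$. Interiority gives both inequalities of Lemma \ref{lem:tools}(a), so $\alpha$ is undermined. The first claim now follows from Lemma \ref{lem:bm}.

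For the second, suppose $F$ is fully implementable, and let $\alpha$ be compatible and not undermined. By Theorem \ref{thm:finite}, it suffices to show that $\alpha$ is the identity. We already know that $\alpha$ is a symmetry and that $F\circ\alpha=F$ on $\Omega$.

Fix $t\in\Omega$ and $i$, and let $a=F(t)$. For a type $t_i'$, let $\mathcal L(t_i')$ be the set of lotteries that $t_i'$ does not strictly prefer to $a$. By Lemma \ref{lem:tools}(b), $\mathcal L(\alpha_i(t_i))\subseteq\mathcal L(t_i)$. The same inclusion holds at each step of the cycle $t,\alpha(t),\alpha^2(t),\dots$, along which $F$ equals $a$. So all these sets are equal. As $a$ is neither best nor worst for these types, each indifference hyperplane through $a$ meets the relative interior of $\Delta(A)$. The set $\mathcal L$ therefore determines the normalized utility function. Since preferences are distinct, $\alpha$ preserves payoff types.

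Suppose $t_i'=\alpha_i(t_i)\neq t_i$. Let $q$ be the distribution of $\alpha(t)$ given $t_i$, and let $q'=p(\cdot\mid t_i')$. Both are distributions on $\Omega(t_i')$. Their marginals on $\Theta$ are the posteriors of $t_i$ and $t_i'$, so $q\neq q'$ by nonredundancy. Choose a vector $v$ with $q'\cdot v=0<q\cdot v$. By interiority, after scaling $v$ down there are lotteries $y(\omega)$ with $u_i(y(\omega),t_i)=u_i(F(\omega),t_i)+v(\omega)$ for all $\omega\in\Omega(t_i')$. The two types have the same utility function, so $y$ undermines $\alpha$, a contradiction.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:univ}.}
\begin{proof}
Theorem \ref{thm:sym} shows that (ii) implies (i). For the converse, identify $\Omega$ with $\Theta$.

Suppose profiles $t\neq t'$ differ in at most two coordinates, one of which is $i$. Let $A=\{0,\frac13,\frac23,1\}$. Give agent $i$ utility $a$ and all other agents utility $1-a$. Let $F(t)=\frac13$ and $F=\frac23$ elsewhere, and let the prior put probability nearly $\frac12$ on each of $t$ and $t'$. Suppose an equilibrium yields $F$, and let $\ell$ be the lottery produced by the strategies of $(t_i',t_{-i})$. Type $t_i$ is nearly sure of $t$ and can imitate $t_i'$, so the mean of $\ell$ is below $\frac12$. If $i$ is the only differing coordinate, then $\ell=F(t')=\frac23$, a contradiction. If $j$ is the other one, then type $t_j'$ is nearly sure of $t'$ and can obtain $\ell$ there by imitating $t_j$. So the mean of $\ell$ is above $\frac12$, again a contradiction.

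Now suppose $\alpha$ is a symmetry other than the identity. Let $A$ consist of $\Theta$ and two further outcomes, worth $0$ and $1$ to everyone. Let $u_i(\theta',\theta_i)$ be $\frac13$ if $\theta_i'=\theta_i$ and $\frac23$ otherwise. Take $F(\theta)=\theta$, which is interior, and the uniform prior. Fix $t_i$ and let $t_i'=\alpha_i(t_i)$. For each $\omega\in\Omega(t_i')$, the outcome $F(\omega)$ maximizes $u_i(\cdot,t_i)-u_i(\cdot,t_i')$. Since $\alpha$ maps $\Omega(t_i)$ bijectively onto $\Omega(t_i')$, the sum in \eqref{eq:gain} is at most the sum in \eqref{eq:safe}, for every $y$. So $\alpha$ is not undermined, and $F$ is not fully implementable by Lemma \ref{lem:bm}.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:path}.}
\begin{proof}
Since $\Theta$ is a product, we can list it as $\theta^1,\dots,\theta^m$ so that $\theta^r$ and $\theta^{r+1}$ differ in a single coordinate $j_r$. Given a signal structure, join two profiles by an edge if they agree in some coordinate, and label the edge by the set of such coordinates. A symmetry is an automorphism of this labeled graph.

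For $n\geq4$, choose agents $i_1,\dots,i_{m-1}$ with $i_r\neq j_r$, $i_r\neq i_{r-1}$ and $i_{m-1}\neq i_1$. At $\theta^r$ and $\theta^{r+1}$, agent $i_r$ learns only that the state is one of these two. In all other cases agents learn the state. Any two profiles agree in at most one coordinate, so the signals are shared. The graph is a path whose end edges have different labels. The signals are therefore connected, and their only symmetry is the identity.

For $n\geq6$, choose sets $J_r$ of three agents with $j_r\notin J_r$ and $J_1\neq J_{m-1}$. With probability $1-\varepsilon$, everyone is told the state; call the resulting profile at $\theta^r$ by the name $\omega^r$. Otherwise a pair $\{\theta^r,\theta^{r+1}\}$ containing the state is drawn uniformly. The members of $J_r$ are told only the pair, and the others are told only the state. Call the resulting profiles $\omega^{r-}$ at $\theta^r$ and $\omega^{r+}$ at $\theta^{r+1}$.

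Two profiles at the same state differ on some $J_r$, and two at different states agree in at most three coordinates. So the structure is shared. Different types of an agent consider different sets of states possible, so it is nonredundant. The graph is the path $\omega^1,\omega^{1-},\omega^{1+},\omega^2,\dots,\omega^m$, possibly with chords joining the two neighbors of an interior $\omega^r$. So the structure is connected.

The ends of the path are the only vertices of degree one, and their edges have different labels. A symmetry therefore fixes $\omega^1$. Moving along the path, each vertex before $\omega^m$ has either one later neighbor, or two later neighbors of degrees two and three. By induction, the symmetry fixes every vertex.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:all}.}
\begin{proof}
\emph{Construction.} Let $q>n$ be a large prime and let
\[\Pi=\mathbb F_q^2\setminus\{(0,0),(1,0),(0,1)\}.\]
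Define linear forms $\ell_1(x,y)=x$, $\ell_2(x,y)=y$ and $\ell_i(x,y)=x+(i-2)y$ for $i\geq3$. Any two are linearly independent. A \emph{line of agent $i$} is a level set of $\ell_i$ in $\Pi$. Given labels $c_i:\mathbb F_q\to\Theta_i$, the point $v\in\Pi$ gives agent $i$ the signal $\ell_i(v)$ and the payoff type $c_i(\ell_i(v))$. Write $\theta(v)$ for the resulting state.

Draw all labels independently and uniformly. On a line of agent $i$, each $\ell_j$ with $j\neq i$ is injective. The values $\theta_{-i}(v)$ at its points, of which there are at least $q-3$, are therefore independent and uniform. Fix a small $\eta>0$. By Hoeffding's inequality and a union bound over the $nq$ lines, for large $q$ there are labels with the following property: on every line of every agent $i$, each $\theta_{-i}$ occurs at least twice, with frequency within a factor $1\pm\eta$ of $1/|\Theta_{-i}|$. Fix such labels.

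Every $\theta_i$ labels some line of agent $i$, since it occurs along the lines of the other agents. So the number $N(\theta)$ of points with state $\theta$ is positive. In state $\theta$, draw one of these points uniformly. The posterior on a line $\Lambda$ with label $\theta_i$ is proportional to $\mu(\theta)N_\Lambda(\theta)/N(\theta)$, where $N_\Lambda(\theta)$ counts the points of $\Lambda$ with state $\theta$. Here $N(\theta)$ is the sum of $N_{\Lambda'}(\theta)$ over the lines $\Lambda'$ of agent $i$ with label $\theta_i$. Both counts are thus independent of $\theta_{-i}$ up to factors $1\pm\eta$. For small $\eta$, the posterior has full support on $\Theta_{-i}$ and is within $\varepsilon/2$ of $\mu(\cdot\mid\theta_i)$.

To obtain nonredundancy, perturb the distribution on $\Pi$ while keeping its marginal $\mu$. For two lines of one agent with the same label, equality of posteriors is a polynomial condition on the distribution. It does not hold identically. Indeed, $|\Theta_{-i}|\geq2$, so shifting mass between points with the same state on the two lines moves their posteriors of that state in opposite directions. A generic small perturbation therefore separates all such pairs and keeps the posteriors within $\varepsilon$. This defines $\sigma^*$.

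Identify $\Omega$ with $\Pi$ and each $T_i$ with $\mathbb F_q$. Two points agree on at most one form, so $\sigma^*$ is shared. Every point lies on a line of agent 1 that meets the line $y=2$ of agent 2, so $\sigma^*$ is connected.

\medskip\emph{Compatible deceptions.} Let $\alpha$ be compatible. Then
\[\alpha_3(x+y)=\alpha_1(x)+\alpha_2(y)\quad\text{for all }(x,y)\in\Pi.\]
Put $c=\alpha_2(3)-\alpha_2(2)$. Comparing the points $(x+1,2)$ and $(x,3)$ gives $\alpha_1(x+1)-\alpha_1(x)=c$ for all $x$. Comparing $(2,y+1)$ and $(3,y)$ then gives $\alpha_2(y+1)-\alpha_2(y)=c$ for all $y$. Since $q$ is prime, $\alpha$ acts on $\Pi$ by $(x,y)\mapsto(cx+x_0,cy+y_0)$ for some $x_0,y_0$.

If $c\neq0$, this is a bijection of the plane that preserves $\Pi$, so it permutes the three deleted points. Their first coordinates are $0,0,1$. Hence $x\mapsto cx+x_0$ fixes $0$ and $1$, and the same holds in the second coordinate. Thus every compatible deception is either constant or the identity.

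\medskip\emph{Equivalence.} Clearly (iii) implies (i). If (ii) fails, then under any signal structure there is $t'\in\Omega$ such that $F(t')$ is best for every type. The constant deception $\alpha\equiv t'$ is compatible and cannot satisfy \eqref{eq:gain}. As $F$ is nonconstant, Lemma \ref{lem:bm} shows that (i) fails.

Suppose (ii) holds. Under $\sigma^*$, $F$ is punishable, because posteriors have full support and no payoff type is condemned. Consider a constant deception $\alpha\equiv t'\in\Omega$. By (ii), some type $t_i$ has $u_i(F(t'),t_i)<1$. The payoff type $\theta_i'$ of $t_i'$ is not condemned, so $u_i(F(\theta_i',\theta_{-i}),\theta_i')>0$ for some $\theta_{-i}$. This $\theta_{-i}$ occurs at least twice on the line $\Omega(t_i')$, and hence at some point $t''\neq t'$. By Lemma \ref{lem:tools}(a), $\alpha$ is undermined. So every compatible deception other than the identity is undermined. Lemma \ref{lem:bm} gives (iii), and Theorem \ref{thm:finite} gives unique implementability when preferences are distinct.
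\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Abreu, D., and H. Matsushima (1992a). Virtual implementation in iteratively undominated strategies: Complete information. \emph{Econometrica} 60, 993--1008.

Abreu, D., and H. Matsushima (1992b). Virtual implementation in iteratively undominated strategies: Incomplete information. Mimeo, Princeton University.

Banerjee, S., and Y.-C. Chen (2022). Implementation with uncertain evidence. arXiv:2209.10741, revised version.

Bloch, F., and M. Olckers (2022). Friend-based ranking. \emph{American Economic Journal: Microeconomics} 14(2). arXiv:1807.05093.

Chen, Y.-C., T. Kunimoto, Y. Sun, and S. Xiong (2022). Maskin meets Abreu and Matsushima. \emph{Theoretical Economics} 17, 1683--1717.

Chung, K.-S., and J. Ely (2003). Implementation with near-complete information. \emph{Econometrica} 71, 857--871.

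Gibbard, A. (1973). Manipulation of voting schemes: A general result. \emph{Econometrica} 41, 587--601.

Jackson, M. O. (1991). Bayesian implementation. \emph{Econometrica} 59, 461--477.

Jackson, M. O. (1992). Implementation in undominated strategies: A look at bounded mechanisms. \emph{Review of Economic Studies} 59, 757--775.

Kr\"ahmer, D. (2020). Information disclosure and full surplus extraction in mechanism design. \emph{Journal of Economic Theory} 187.

Maskin, E. (1999). Nash equilibrium and welfare optimality. \emph{Review of Economic Studies} 66, 23--38.

Matsushima, H. (1993). Bayesian monotonicity with side payments. \emph{Journal of Economic Theory} 59, 107--121.

Mookherjee, D., and S. Reichelstein (1990). Implementation via augmented revelation mechanisms. \emph{Review of Economic Studies} 57, 453--475.

Oury, M., and O. Tercieux (2012). Continuous implementation. \emph{Econometrica} 80, 1605--1637.

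Palfrey, T., and S. Srivastava (1989). Implementation with incomplete information in exchange economies. \emph{Econometrica} 57, 115--134.

Postlewaite, A., and D. Schmeidler (1986). Implementation in differential information economies. \emph{Journal of Economic Theory} 39, 14--33.

Satterthwaite, M. (1975). Strategy-proofness and Arrow's conditions. \emph{Journal of Economic Theory} 10, 187--217.

Serrano, R., and R. Vohra (2005). A characterization of virtual Bayesian implementation. \emph{Games and Economic Behavior} 50, 312--331.

Serrano, R., and R. Vohra (2010). Multiplicity of mixed equilibria in mechanisms: A unified approach to exact and approximate implementation. \emph{Journal of Mathematical Economics} 46, 775--785.

Shamir, A. (1979). How to share a secret. \emph{Communications of the ACM} 22, 612--613.

Yan, E. (2025). Information about other agents in mechanism design. arXiv:2407.00037, version of June 2025.

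Zhu, S. (2023). Private disclosure with multiple agents. \emph{Journal of Economic Theory} 212.

\endgroup
\end{document}
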